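# Unequal Shrinkage Drives the Winner's Curse in Regularized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven policies are often evaluated with a regularized outcome model. Bastani, Bastani, and McLaughlin (2026) showed that ridge regression can then report a large gain that does not exist, even with a correct model, randomized data, and sample splitting. We ask which regularizers do this, for linear models with any number of treatments and any capacity constraints. First, for elliptical covariates, a finite convex penalty never causes optimism if and only if it never increases when two treatments move toward their pooled fit. This criterion fails for every other covariate distribution, although it remains sufficient for coordinatewise penalties with independent covariates. Second, for Gaussian covariates, we determine the worst optimism when a common penalty is applied to arms whose sizes differ by a factor $R$. It is asymptotically $\sqrt{2\log\log R}$ times the prediction error, however many treatments and covariates there are. Third, in a balanced Gaussian experiment, sample splitting gives a dimension-free lower confidence bound on the true gain for every symmetric convex penalty, however large its bias.

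## 1. Introduction

A decision-maker who optimizes against a fitted model usually asks that model, or a refitted copy, how much the new policy gains. Bastani, Bastani, and McLaughlin (2026), hereafter BBM, document how common this *model-based evaluation* is. They examine four defenses of it:

- **J1:** The model is accurate, stable, and calibrated.
- **J2:** Historical treatments were randomized.
- **J3:** The model family contains the truth.
- **J4:** The policy and the evaluation model come from separate samples.

They construct a ridge regression that satisfies all four and still promises an arbitrarily large gain when the true gain is zero. The cause is regularization bias, which recurs in every sample and so survives splitting. In contrast, Bansak et al. (2026) find no evidence of optimism in U.S. refugee matching data. They suggest regularization as a possible reason, since shrinkage may flatten the interactions on which the optimizer relies.

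Regularization has thus been blamed for inflating gains and credited with deflating them. We ask: *which regularizers overstate the gain of their own policy, and by how much?* We answer this question in the well-specified linear model, the setting of BBM's ridge construction.

### 1.1. Our Contributions

**The sign of the bias.** Call a penalty *pooling* if moving any two treatments toward their propensity-weighted mean never increases it. With elliptical covariates, pooling penalties never overstate the gain, and every other finite convex penalty sometimes does. Elliptical distributions are the only ones for which all pooling penalties are safe (Theorem 1). Coordinatewise pooling penalties are also safe for arbitrary independent covariates, numerical or categorical (Theorem 2).

**The size of the bias.** Using one penalty on arms of unequal size generally violates pooling. We determine the resulting worst-case optimism up to universal constants, with the exact constant for large imbalance (Theorem 3). Ordinary ridge regression attains it.

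**Validity in finite samples.** In a balanced experiment, the split-sample estimate minus a computable margin is a valid lower confidence bound, simultaneously for all capacities (Theorem 4). The margin contains no term for the dimension or the bias.

### 1.2. Related Work

**Corrections for the winner's curse.** Andrews et al. (2024) and Gupta et al. (2024) correct for optimizing over noisy, essentially unbiased estimates. Smith and Winkler (2006) show that posterior means remove the curse on average over a correct prior. Our guarantees concern biased estimates and hold for each fixed truth.

**Regularization bias in treatment effects.** Künzel et al. (2019) and Nie and Wager (2021) observe that regularizing arms separately can create spurious heterogeneity, especially when arm sizes differ. Centering the treatment variable is a known remedy (Tian et al. 2014, Nie and Wager 2021). These papers and BBM are the closest earlier work. They do not characterize the sign of the bias in an optimized policy's value or give its worst-case size.

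**Techniques.** Pooling is a weighted vector version of Schur convexity, and Lemma 1 is the corresponding Schur–Ostrowski inequality (Marshall and Olkin 1979). Lemma 2 is a form of Stein's integration by parts. Theorem 1(c) uses a characterization due to Eaton (1986). The grouping step in Theorem 3 is the peeling argument familiar from laws of the iterated logarithm.

## 2. Mathematical Formulation of Regularization Bias

Covariates $X\in\mathbb R^d$ have mean zero and covariance $\Sigma$. Treatment $t\in\{1,\dots,L\}$, with $L\ge2$, has mean outcome $a_t^*+\langle\beta_t^*,X\rangle$. Historically, it was assigned with probability $q_t>0$, independently of $X$.

We use least squares with free intercepts and a penalty $\Omega$ on the slopes $\beta=(\beta_1,\dots,\beta_L)$. The penalty may equal $+\infty$, which encodes constraints. To isolate the bias that survives splitting, we first study the *stable fit*

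$$\hat\beta\in\arg\min_\beta\ \frac12\sum_t q_t\|\beta_t-\beta_t^*\|_\Sigma^2+\Omega(\beta),\qquad \|v\|_\Sigma^2=v^\top\Sigma v. \tag{1}$$

Its errors are $u_t=\beta_t^*-\hat\beta_t$. Section 5 adds sampling noise.

Let a policy $\pi$ assign treatment $T$, with shares $c_t=\Pr(T=t)$. According to slopes $\beta$, its improvement over a lottery with the same shares is $\mathcal P(\pi;\beta)=\mathbb E\langle\beta_T,X\rangle$. Its *optimism* is

$$\mathcal R(\pi)=\mathcal P(\pi;\hat\beta)-\mathcal P(\pi;\beta^*)=-\mathbb E\langle u_T,X\rangle .$$

A *price rule* chooses the treatment maximizing $\langle\hat\beta_t,x\rangle+b_t$, and breaks ties by a fixed priority order. Setting $b_t=-\infty$ closes a treatment. A *plug-in policy* is a price rule whose priority order may be drawn at random, independently of $X$.

For any required shares $c$, some plug-in policy is optimal under the fitted model. To see this, close the treatments with $c_t=0$ and minimize $\mathbb E\max_t(\langle\hat\beta_t,X\rangle+b_t)-\langle c,b\rangle$ over $b$. The subdifferential of the first term is the convex hull of the share vectors of the price rules at $b$. Some mixture of them therefore has shares $c$, and it is optimal by weak duality.

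We repeatedly use one observation about fixed priorities:

$$\text{if } s \text{ wins under scores } v \text{ and } t\ne s \text{ wins under scores } v+w,\text{ then } w_t>w_s. \tag{2}$$

Indeed, $v_s\ge v_t$ and $v_t+w_t\ge v_s+w_s$, and at most one of these is a tie.

**Definition 1.** For $s\neq t$, let $m=(q_s\beta_s+q_t\beta_t)/(q_s+q_t)$. A *pooling move* replaces $\beta_s,\beta_t$ by $(1-\eta)\beta_s+\eta m$ and $(1-\eta)\beta_t+\eta m$, where $\eta\in[0,1]$. A penalty is *pooling* if no such move increases it. It is *symmetric* if relabeling treatments leaves it unchanged.

By Jensen's inequality, $\sum_tq_t\rho(\beta_t)$ is pooling for every convex $\rho$. When $q$ is uniform, every symmetric convex penalty is pooling, since a move averages $\beta$ with a relabeled copy. Some nonconvex constraints are also pooling, such as a bound on the rank of $\beta$ or on the total number of covariates used.

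When $\Sigma\succ0$, our proofs replace $X$ by $Z=\Sigma^{-1/2}X$ and each $\beta_t$ by $\Sigma^{1/2}\beta_t$. This preserves all of the notions above. We call $X$ *elliptical* if $Z$ is invariant in law under orthogonal maps, as holds for Gaussian $X$.

## 3. Pooling Prevents the Winner's Curse

### 3.1. Theoretical Analysis

Our first lemma says that regressing a true treatment contrast on its fitted counterpart gives a slope of at least one.

**Lemma 1.** *If $\Omega$ is pooling, then $\langle\Sigma(u_s-u_t),\hat\beta_s-\hat\beta_t\rangle\ge0$ for all $s,t$.*

*Proof.* A pooling move does not increase the penalty, so at a minimizer it cannot decrease the loss. The derivative of the loss at $\eta=0$ is $\frac{q_sq_t}{q_s+q_t}\langle\Sigma(u_s-u_t),\hat\beta_s-\hat\beta_t\rangle$. ∎

Next, we show that a plug-in policy's gain is a nonnegative combination of such pairwise comparisons. Let $\nu_{ts}=(\hat\beta_t-\hat\beta_s)/\|\hat\beta_t-\hat\beta_s\|$, with $\nu_{ts}=0$ if the slopes agree.

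**Lemma 2.** *Let $Z$ be standard Gaussian, or orthogonally invariant with $d\ge2$. For each plug-in policy $\pi$, there are weights $p_{st}\ge0$ such that*

$$\mathcal P(\pi;w)=\sum_{s<t}p_{st}\langle w_t-w_s,\nu_{ts}\rangle\qquad\text{for all } w_1,\dots,w_L. \tag{3}$$

*For a price rule with Gaussian $Z$, the weight $p_{st}\le(2\pi)^{-1/2}$ is the integral of the Gaussian density over the boundary between treatments $s$ and $t$.*

*Proof.* By averaging, it suffices to consider a price rule. Up to null sets, its cells $C_t=\{z:T(z)=t\}$ partition $\mathbb R^d$ into polyhedra. Nonempty cells have distinct slopes, and a shared facet $F_{st}$ has unit normal $\nu_{ts}$ pointing into $C_t$. For the ball $B_r$, the divergence theorem on $C_t\cap B_r$ gives

$$\int_{C_t\cap\partial B_r}z\,dS=r\sum_s\operatorname{area}(F_{st}\cap B_r)\,\nu_{ts}.$$

Divide by the area of $\partial B_r$ and average over $r=\|Z\|$. This gives $\mathbb E[Z\mathbf 1_{C_t}]=\sum_sp_{st}\nu_{ts}$ with $p_{st}=p_{ts}\ge0$, which implies (3). For the Gaussian density $\varphi$, apply the divergence theorem on $C_t$ directly, using $z\varphi=-\nabla\varphi$. ∎

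**Theorem 1.** *Let $\Sigma\succ0$ and $d\ge2$.*

*(a) If $X$ is elliptical and $\Omega$ is pooling, then $\mathcal R(\pi)\le0$ for every truth $\beta^*$ and every plug-in policy $\pi$.*

*(b) If $X$ is elliptical and $\Omega$ is finite, convex, and not pooling, then $\mathcal R(\pi)>0$ for some truth and plug-in policy.*

*(c) If $X$ is not elliptical, there is a pooling, positive definite quadratic penalty for which $\mathcal R(\pi)$ can be arbitrarily large.*

*Proof.* (a) Take $w=u$ in (3) and apply Lemma 1.

(b) Along some pooling move $\beta(\eta)$, the convex function $\Omega(\beta(\eta))$ has a positive right derivative at some $\eta<1$. Put $\hat\beta=\beta(\eta)$. A directional derivative is attained by a subgradient, so some $g\in\partial\Omega(\hat\beta)$ satisfies

$$\langle g_s/q_s-g_t/q_t,\ \hat\beta_s-\hat\beta_t\rangle<0.$$

Set $\beta_r^*=\hat\beta_r+g_r/q_r$ for every treatment $r$. Then $\hat\beta$ solves (1). Open only $s$ and $t$, at equal prices. In (3) we then have $p_{st}=\mathbb E\langle\nu_{ts},Z\rangle_+>0$, so $\mathcal R(\pi)>0$.

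(c) Suppose $m=\mathbb E[Z\mathbf 1\{\langle v,Z\rangle>\theta\}]$ were a multiple of $v$ for every unit vector $v$ and every $\theta$. Then $\mathbb E[Z\mid\langle v,Z\rangle]$ would be a multiple of $v$. The characteristic function of $Z$ would have a radial gradient and so be constant on spheres, making $X$ elliptical (Eaton 1986).

Hence $v$ and $m$ are linearly independent for some $v,\theta$. Choose $w$ with $\langle w,v\rangle>0>\langle w,m\rangle$. The matrix

$$A=ww^\top/\langle w,v\rangle+I-vv^\top$$

is positive definite and satisfies $Av=w$. Take $\Omega=\frac12\sum_tq_t\beta_t^\top A\beta_t$, let $\beta_1^*=a(v+w)$ with $a>0$, and set the other slopes to zero. Then $\hat\beta_1=av$, and the other fitted slopes vanish. The price rule that assigns treatment 1 when $\langle v,Z\rangle>\theta$ has optimism $-a\langle w,m\rangle$, which is unbounded in $a$. ∎

The penalty in part (c) is tailored to the covariate distribution. For coordinatewise penalties, such as the lasso and ridge, the guarantee extends to a second large class of distributions.

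**Theorem 2.** *Suppose $X$ encodes independent covariates. Each is either numerical, contributing one centered coordinate, or categorical, contributing a centered indicator for each level. Let $\Omega(\beta)=\sum_j\Omega_j(\beta_{1j},\dots,\beta_{Lj})$ with each $\Omega_j$ pooling. Then $\mathcal R(\pi)\le0$ for every truth and every plug-in policy.*

*Proof.* We work in the original coordinates. Let $r_{tj}=(\Sigma u_t)_j$. Pooling coordinate $j$ alone, as in Lemma 1, shows that

$$\hat\beta_{tj}>\hat\beta_{sj}\ \Longrightarrow\ r_{tj}\ge r_{sj}. \tag{4}$$

Fix a price rule and a covariate, and condition on all other covariates. It suffices to show that this covariate contributes a nonnegative amount to $\mathbb E\langle u_T,X\rangle$.

For a nonconstant numerical covariate, $r_{tj}=\operatorname{Var}(X_j)u_{tj}$. By (2), raising $X_j$ can only switch the winner to a treatment with a strictly larger $\hat\beta_{tj}$. By (4), $u_{Tj}$ is nondecreasing in $X_j$, so $\mathbb E[X_ju_{Tj}]\ge0$.

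For a categorical covariate $W$, let $e_t(W)$ be its contribution to $\langle u_t,X\rangle$. For each level $k$, independence gives $r_{tk}=\Pr(W=k)e_t(k)$, so $\sum_kr_{tk}=0$. Let $T(k)$ be the winner at level $k$. Let $t_0$ be the winner when all uncentered indicators of $W$ are set to zero. By (2) and (4), $r_{T(k),k}\ge r_{t_0,k}$. The contribution is therefore $\sum_kr_{T(k),k}\ge\sum_kr_{t_0,k}=0$. ∎

### 3.2. Contextualizing Our Result

Both theorems use J2 and J3, and neither requires accuracy. The fit may be arbitrarily far from the truth, but its errors cannot inflate the gain of its own policy.

BBM's example has $t\sim\text{Bernoulli}(p)$ and features $(t,x,tx)$. In terms of the two slopes, its ridge penalty is proportional to $\beta_0^2+(\beta_1-\beta_0)^2$, which is not pooling. Replacing $tx$ by $(t-p)x$ changes the penalty to

$$\big((1-p)\beta_0+p\beta_1\big)^2+(\beta_1-\beta_0)^2,$$

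which is pooling. By Theorem 2, the stable fit is then never optimistic, for any truth, propensity, or regularization strength.

### 3.3. Connection to Practice

Suppose an analyst fits one model per location with a common convex penalty $\rho$. Adding $\rho$ to each location's *mean* squared error gives $\sum_tq_t\rho(\beta_t)$, which is pooling. Adding it to the *sum* of squared errors gives a multiple of $\sum_t\rho(\beta_t)$, which generally is not.

The second choice shrinks small locations more, which can be sensible for prediction. However, a covariate that matters equally everywhere then appears to matter more in large locations. The optimizer counts this difference as a gain from matching.

## 4. Imbalance Causes the Winner's Curse

### 4.1. Theoretical Analysis

We now quantify this failure. Let $X$ be Gaussian with $\Sigma\succ0$, let $\Omega$ be symmetric and convex, and suppose $\max_tq_t/\min_tq_t\le R$. We measure prediction error by

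$$\varepsilon(\pi)^2=\sum_tc_t\|u_t\|_\Sigma^2 .$$

Let $\kappa(L,R)$ be the supremum of $\mathcal R(\pi)/\varepsilon(\pi)$ over all such problems, in all dimensions, and all plug-in policies with $\varepsilon(\pi)>0$.

Without any restriction on the errors, this ratio can be $(1-o(1))\sqrt{2\log L}$: take zero true slopes and orthonormal fitted slopes. Regularization errors are much harder for the optimizer to exploit. The reason is the following inequality, whose right side would equal $L$ under a union bound.

**Lemma 3.** *Let $Z$ be standard Gaussian, and suppose $\langle g_s-g_t,\hat\beta_s-\hat\beta_t\rangle\ge0$ for all $s,t$. Then, for every plug-in policy and every $\theta>0$,*

$$\mathbb E\exp\!\big(-\theta\langle g_T,Z\rangle-\theta^2\|g_T\|^2/2\big)\le1.$$

*Proof.* It suffices to consider a price rule. The left side is the sum of the Gaussian measures of the translated cells $C_t+\theta g_t$. We claim that these are disjoint. Suppose $z+\theta g_s=z'+\theta g_t$ with $z\in C_s$, $z'\in C_t$, and $s\ne t$. Then (2) gives

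$$0<\langle\hat\beta_t-\hat\beta_s,z'-z\rangle=-\theta\langle\hat\beta_t-\hat\beta_s,g_t-g_s\rangle\le0,$$

a contradiction. ∎

**Theorem 3.** *Define*

$$\Lambda(L,R)=\Big(1-\frac1R\Big)\sqrt{\log\big(1+\min\{L,\,1+\log_2R\}\big)} .$$

*There is a universal $c_0>0$ such that, for all $L\ge2$ and $R\ge1$,*

$$c_0\,\Lambda(L,R)\le\kappa(L,R)\le2\sqrt2\,\Lambda(L,R).$$

*Moreover, as $R\to\infty$,*

$$\sup_L\kappa(L,R)=(1+o(1))\sqrt{2\log\log R}.$$

*The lower bounds hold for ordinary ridge regression and a policy whose true improvement is zero.*

**Corollary 1.** *If the policy uses the historical shares $c=q$, then for any amount of imbalance,*

$$\mathcal R(\pi)\le\Big(2+2\sqrt{2\log(2+2\log_2L)}\Big)\,\varepsilon(\pi).$$

Both results are proved in Appendix A.

### 4.2. Contextualizing Our Result

BBM suggest that the curse may grow with the number of features. In our setting, features and treatments can raise the prediction error. At fixed imbalance, however, the optimizer converts that error into optimism at a bounded rate.

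When $c=q$, the quantity $\varepsilon(\pi)^2$ is the usual excess mean squared error, so J1 does control the curse. BBM's ridge example escapes this conclusion because its policy sends half the population to an arm with a vanishing historical share.

## 5. Sample Splitting Restores Validity

### 5.1. Theoretical Analysis

Now let $\hat\beta$ minimize half the empirical mean squared error plus $\Omega$. Assume $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and independent $\mathcal N(0,\sigma^2)$ outcome noise. Our first result shows that Theorem 1(a) degrades only by an ordinary sampling term.

**Proposition 1.** *Suppose arm $t$ has $n_t$ independent observations, with $n_t\ge n\ge d+\log(L/\alpha)$. Set $q_t\propto n_t$. With probability at least $1-\alpha$, every pooling penalty and every plug-in policy satisfy*

$$\mathcal R(\pi)\le C\big(\sigma+\max_t\|u_t\|_\Sigma\big)\sqrt{\frac{(d+\log(L/\alpha))\log L}{n}},$$

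*where $C$ is universal.*

The dependence on $d$ reflects the classical curse from reusing data. Sample splitting removes it for unbiased estimators. For regularized estimators, the difficulty is that a noisy policy might align with the evaluator's bias. We rule this out in a *balanced experiment*, where each arm has $n$ units whose covariates have sample mean zero and sample covariance $\Sigma$.

Let $\Gamma(\pi)=\sum_{s<t}p_{st}$ be the total Gaussian boundary area from Lemma 2. It is computable from $\hat\beta$, the prices, and $\Sigma$.

**Theorem 4.** *Fix a proper, closed, convex, symmetric penalty. Let $\hat\beta$ and $\hat\beta'$ be fitted on independent balanced experiments.*

*(a) For every truth, with probability at least $1-\alpha$, all plug-in policies for $\hat\beta$ satisfy*

$$\mathcal P(\pi;\beta^*)\ \ge\ \mathcal P(\pi;\hat\beta')-6\sigma\,\Gamma(\pi)\sqrt{\frac{\log(2L^2/\alpha)}{n}}.$$

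*(b) Let $\Omega=\frac12\sum_t\beta_t^\top A\beta_t$ with $A\succeq0$, and let $\pi$ be optimal for $\hat\beta$ at fixed shares. Then $\mathbb E\,\mathcal P(\pi;\hat\beta')\le\mathbb E\,\mathcal P(\pi;\beta^*)$.*

The proofs are in Appendix B.

### 5.2. Contextualizing Our Result

Theorem 4 uses J2–J4, balance, and symmetry. It uses no part of J1.

With two treatments, $\Gamma\le(2\pi)^{-1/2}$. The margin is then optimal up to a constant, since with $\Omega=0$ the evaluation error is conditionally $\mathcal N(0,2\sigma^2\Gamma^2/n)$.

In general, $\Gamma\le L^2/5$. Taking $w=\hat\beta$ in (3) also gives $\Gamma\le K\sqrt{2\log L}$, where $K$ is the ratio of the largest to the smallest nonzero $\Sigma$-distance between fitted slopes.

## 6. Discussion and Broader Implications

In well-specified linear models, the sign of regularization bias depends on a property of the penalty that can be checked before seeing any outcomes. Unequal shrinkage produces the optimism that BBM identified. Under our covariate assumptions, shrinkage toward a pooled fit produces the pessimism that Bansak et al. suggested.

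These results have limits. They require J3, and BBM's misspecification example shows what can happen without it. They do not cover logistic links or boosted trees, so they do not validate published refugee matching estimates. Theorem 4 assumes exactly matched covariate moments, and we do not claim that its margin beats model-free evaluation. Within these limits, analysts can avoid the regularization curse by centering treatment interactions or by weighting each arm's penalty by its sample share.

## Appendix A. Proofs for Section 4

### A.1. Upper Bounds in Theorem 3

Moving two slopes toward their midpoint does not increase a symmetric convex penalty. Differentiating the loss along this move shows that $g_t=q_tu_t$ satisfies the hypothesis of Lemma 3.

Put $W=-\langle u_T,Z\rangle$ and $V=\|u_T\|^2$, so that $\mathbb EW=\mathcal R(\pi)$ and $\mathbb EV=\varepsilon^2$. Taking $w=g$ in (3) gives $\mathbb E[q_TW]\le0$. Hence

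$$\mathcal R(\pi)\le\mathbb E[(1-q_T/q_{\max})W]\le(1-1/R)\,\mathbb EW_+ .$$

Fix $\rho>1$. Partition the treatments into $J\le\min\{L,1+\log_\rho R\}$ groups, within each of which propensities differ by a factor at most $\rho$.

For a group with smallest propensity $\underline q$, apply Lemma 3 with parameter $\theta/\underline q$. When $T$ is in this group and $W\ge0$, the exponent is at least $\theta W-\theta^2\rho^2V/2$. Sum over the groups and add at most one for the event $W<0$:

$$\mathbb E\exp(\theta W_+-\theta^2\rho^2V/2)\le J+1.$$

Jensen's inequality and optimization over $\theta$ give

$$\mathbb EW_+\le\rho\,\varepsilon\sqrt{2\log(J+1)}. \tag{5}$$

Taking $\rho=2$ proves the first upper bound. Letting $R\to\infty$ and then $\rho\downarrow1$ proves the second. ∎

### A.2. Lower Bounds in Theorem 3

Both constructions fit each treatment separately. We can therefore pad them with closed treatments without changing $R$, after rescaling the propensities and the penalty.

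**Two treatments.** Take $d=1$, $\beta_1^*=\beta_2^*=1$, $q_1=Rq_2$ with $R>1$, and $\Omega=\frac\lambda2\sum_t\beta_t^2$. Then $u_t=\lambda/(q_t+\lambda)$. At equal prices, the true gain is zero and

$$\mathcal R(\pi)=(u_2-u_1)/\sqrt{2\pi},\qquad \varepsilon\le u_2.$$

Letting $\lambda\to0$ gives $\kappa\ge(1-1/R)/\sqrt{2\pi}$.

**Many treatments.** We construct a policy that searches $k$ independent coordinates for an unusually negative one, and whose error loads on the coordinate it finds.

Take $k\ge3$ treatments, $d=k+1$, $M=k^4$, and a scale $a>0$. Let $v_j=e_j+e_{j+1}/M$ for $j\le k$, and let $v_{k+1}=e_{k+1}$. Define

$$A=\sum_{j=1}^{k+1}M^{-2j}v_jv_j^\top\succ0,\qquad \hat\beta_t=a\sum_{j>t}M^je_j,\qquad u_t=\frac{M^t}{a}A\hat\beta_t .$$

The quantity $\langle v_j,\hat\beta_t\rangle/a$ equals zero for $j<t$, equals $M^t$ for $j=t$, and lies in $[0,2M^j]$ for $j>t$. Summing a geometric series gives $\|u_t-e_t\|\le5/M$.

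With $Q=\sum_{t=1}^kM^{-t}$, set

$$q_t=M^{-t}/Q,\qquad \beta_t^*=\hat\beta_t+u_t,\qquad \Omega(\beta)=\frac1{2aQ}\sum_t\beta_t^\top A\beta_t .$$

Then $\nabla_t\Omega(\hat\beta)=q_tu_t$, so $\hat\beta$ solves (1). The imbalance is at most $k^{4k}$. In the covariates $A^{-1/2}Z$, this is ordinary ridge regression.

Fix $\gamma\in(0,1)$ and let $h=\sqrt{2(1-\gamma)\log k}$. Choose prices so that treatment $t$ has score $a\sum_{j>t}M^j(Z_j+h)$. For $s<t$, the score of $t$ minus that of $s$ is

$$-a\sum_{j=s+1}^tM^j(Z_j+h). \tag{6}$$

Let $E$ be the event that $k^{-2}\le|Z_j+h|\le k$ for all $2\le j\le k$, and that $Z_j<-h$ for at least one such $j$. A union bound and $k\Phi(-h)\to\infty$ give $\Pr(E)\to1$.

On $E$, the last term of (6) dominates the sum of the others, since $M^tk^{-2}>2kM^{t-1}$. The winner is therefore the largest $t\in\{2,\dots,k\}$ with $Z_t<-h$. Since $\mathbb E\max_jZ_j^2=O(\log k)$, we obtain

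$$\mathcal R(\pi)\ge h\Pr(E)-\sqrt{\Pr(E^c)\,\mathbb E\max_jZ_j^2}-\frac{5\sqrt{k+1}}M=(1-o(1))h.$$

Also, $\varepsilon\to1$. As $\gamma$ is arbitrary, we obtain a ratio of $(1-o(1))\sqrt{2\log k}$.

Neither the policy nor its optimism depends on $a$, while its promised gain is a positive multiple of $a$. Choosing $a$ so that the promised gain equals the optimism makes the true gain zero.

**Combining the constructions.** Let $k$ be the largest integer with $k\le L$ and $k^{4k}\le R$. Then

$$\min\{L,1+\log_2R\}\le1+4(k+1)\log_2(k+1).$$

The second construction gives $\kappa\ge c_0\Lambda$ when $k$ exceeds a universal constant, and the first gives it otherwise. With $L$ unrestricted, $\log k\sim\log\log R$, which gives the asymptotic lower bound. ∎

### A.3. Proof of Corollary 1

Call $t$ rare if $q_t<L^{-2}$. The other propensities differ by a factor at most $L^2$. The argument for (5) bounds their contribution to $\mathbb EW$ by $2\varepsilon\sqrt{2\log(2+2\log_2L)}$.

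Let $p\le1/L$ be the probability that $T$ is rare, and assume $p>0$. Summing over treatments gives $\mathbb E\exp(\theta W-\theta^2V/2)\le L$. Apply Jensen's inequality conditionally on $T$ being rare, and optimize over $\theta$:

$$\mathbb E[W\mathbf 1\{T\text{ rare}\}]\le\varepsilon\sqrt{2p\log(L/p)}\le\varepsilon\sqrt{4\log(L)/L}\le2\varepsilon.\qquad∎$$

## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 1

In arm $t$, let $\hat\Sigma_t$ be the sample covariance of $Z$, and let $\xi_t$ be its sample covariance with the noise. After minimizing over the intercept, the gradient of the loss in $\beta_t$ is $-q_tr_t$, where $r_t=\hat\Sigma_tu_t+\xi_t$.

The proof of Lemma 1 gives $\langle r_s-r_t,\hat\beta_s-\hat\beta_t\rangle\ge0$, so $\mathcal P(\pi;r)\ge0$ by (3). Therefore

$$\mathcal R(\pi)\le\mathcal P(\pi;r-u)\le\sqrt{2\log L}\,\max_t\|(\hat\Sigma_t-I)u_t+\xi_t\|.$$

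Let $\Delta=\sqrt{(d+\log(L/\alpha))/n}$. With probability at least $1-\alpha/2$, all arms satisfy $\|\hat\Sigma_t-I\|\le C\Delta$ (Vershynin 2018, Theorem 4.6.1). Given the covariates, $\xi_t\sim\mathcal N(0,\sigma^2\hat\Sigma_t/n_t)$. Thus all arms also satisfy $\|\xi_t\|\le C\sigma\Delta$, except with a further probability $\alpha/2$. Neither event depends on $\Omega$ or $\pi$. ∎

### B.2. Proof of Theorem 4

In a balanced experiment,

$$\hat\beta=\arg\min_\beta\ \tfrac12\|\beta-y\|^2+L\,\Omega(\beta),$$

where $y_t=\beta_t^*+\xi_t$ and the $\xi_t\sim\mathcal N(0,\sigma^2I/n)$ are independent. We use two standard facts.

- **Firm nonexpansiveness** (Moreau 1965). Changing the data by $\Delta y$ changes the fit by some $\Delta\hat\beta$ with $\langle\Delta\hat\beta,\Delta y\rangle\ge\|\Delta\hat\beta\|^2$.
- **Gaussian isoperimetry** (Borell 1975). The $z$-neighborhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+z)$. We also use the related concentration bound: a 1-Lipschitz function exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.

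**Part (a).** Fix $s<t$. Let $\delta^*,\hat\delta,\hat\delta'$ be the contrasts "$t$ minus $s$" of $\beta^*,\hat\beta,\hat\beta'$. Put $\bar\delta=\mathbb E\hat\delta$, $\nu=\nu_{ts}$, and $\tau=\sigma\sqrt{2/n}$. Choose a unit vector $e$ with $\langle\bar\delta,e\rangle=\|\bar\delta\|$.

The fitted contrast is $\sqrt2$-Lipschitz in $y$, and $\hat\delta'$ is independent of $\nu$. Hence each of the events

$$E_1=\{\langle\hat\delta'-\bar\delta,\nu\rangle\le\tau z\},\qquad E_2=\{\langle\hat\delta,e\rangle\ge\|\bar\delta\|-\tau z\}$$

fails with probability at most $e^{-z^2/2}$. It remains to control the event that the policy aligns with the bias:

$$B=E_2\cap\{\langle\bar\delta-\delta^*,\nu\rangle>2\tau z\}.$$

Condition on $y_s+y_t$ and on all other arms. The remaining noise is $\zeta=\xi_t-\xi_s\sim\mathcal N(0,\tau^2I)$, and $\hat\delta=D(\delta^*+\zeta)$ for a deterministic map $D$. Negating its argument swaps $y_s$ and $y_t$, so $D$ is odd by symmetry. Firm nonexpansiveness gives

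$$\langle D(w)-D(w'),w-w'\rangle\ge\|D(w)-D(w')\|^2. \tag{7}$$

Let $\mathcal A$ be the set of $\zeta$ for which $B$ occurs. Take $\zeta_1,\zeta_2\in\mathcal A$, and put $v=D(\delta^*+\zeta_1)+D(\delta^*+\zeta_2)$. By the definition of $B$ and the triangle inequality,

$$\langle\bar\delta-\delta^*,v\rangle>2\tau z\|v\|,\qquad \|v\|\ge\langle v,e\rangle\ge2\|\bar\delta\|-2\tau z .$$

In particular, $v\ne0$. Apply (7) with $w=\delta^*+\zeta_1$ and $w'=-\delta^*-\zeta_2$. Since $D$ is odd,

$$\begin{aligned}\langle v,\zeta_1+\zeta_2\rangle&\ge\|v\|^2-2\langle v,\delta^*\rangle\\&\ge\|v\|\big(\|v\|-2\|\bar\delta\|\big)+2\langle v,\bar\delta-\delta^*\rangle\\&\ge2\tau z\|v\| .\end{aligned}$$

Thus $\mathcal A$ and $-\mathcal A$ are at distance at least $2\tau z$. Their open $\tau z$-neighborhoods are disjoint and have equal probability, so each has probability at most $1/2$. Isoperimetry gives $\Pr(\zeta\in\mathcal A)\le\Phi(-z)$. Averaging over the conditioning, we get $\Pr(B)\le e^{-z^2/2}$.

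Take $z=\sqrt{2\log(2L^2/\alpha)}$, and apply a union bound over the three events and all pairs. With probability at least $1-\alpha$, every pair satisfies $\langle\hat\delta'-\delta^*,\nu\rangle\le3\tau z$. By (3), every plug-in policy then satisfies

$$\mathcal P(\pi;\hat\beta')-\mathcal P(\pi;\beta^*)\le3\tau z\,\Gamma(\pi),$$

which is the stated bound.

**Part (b).** After a rotation, $\hat\beta_t=Sy_t$, where $S$ is diagonal with entries in $(0,1]$. Let $h(\beta)$ be the largest value of $\mathcal P(\pi;\beta)$ over policies with the given shares. Define $H(\mu)=\mathbb E\,h(\mu+S\xi)$.

Both $h$ and $H$ are convex. Both are unchanged when one coordinate is negated in all $L$ slopes. Consequently, multiplying that coordinate in all slopes by a factor in $[0,1]$ cannot increase $H$.

Let $\mu=S\beta^*$ and $\bar u=\beta^*-\mu=(S^{-1}-I)\mu$. For small $\eta>0$, the point $\mu-\eta\bar u$ arises from $\mu$ by such multiplications. Therefore

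$$H(\mu)\ge H(\mu-\eta\bar u)\ge\mathbb E\,\mathcal P(\pi;\hat\beta-\eta\bar u)=H(\mu)-\eta\,\mathbb E\,\mathcal P(\pi;\bar u).$$

Hence $\mathbb E\,\mathcal P(\pi;\bar u)\ge0$. Since $\hat\beta'$ is independent of $\pi$ and has mean $\mu$,

$$\mathbb E\,\mathcal P(\pi;\hat\beta')=\mathbb E\,\mathcal P(\pi;\mu)\le\mathbb E\,\mathcal P(\pi;\beta^*).\qquad∎$$
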